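# Where Adam takes the reparameterization and score function gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reparameterization and score function gradients are both unbiased, so they are usually compared through their variances. We ask whether they lead the Adam optimizer to the same variational approximation. They do not, even for a Gaussian posterior, a mean-field Gaussian family and learning rates that tend to zero. With the reparameterization gradient, the variational mean converges to the posterior mean. Every variational variance stays strictly above its optimal value, by a factor that is bounded independently of the dimension and the posterior. With the score function gradient and a non-positive log-joint density, every variational variance tends to infinity almost surely once the dimension is large enough. As Adam's parameter $\beta_2$ tends to one, the critical dimension is asymptotically $S(1-\beta_1\beta_2)/\{(1-\beta_1)(1-\beta_2)\}$, where $S$ is the number of Monte Carlo samples. Rao-Blackwellization removes this instability, but variance-optimal baselines do not in general restore convergence.

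## 1 INTRODUCTION

**Background.** Stochastic gradient variational inference (VI) needs an estimate of the gradient of the variational objective. The two standard choices are the score function method (Williams, 1992; Ranganath et al., 2014) and the reparameterization (RP) trick (Kingma and Welling, 2014; Rezende et al., 2014). Xu et al. (2019) compare their marginal variances for a mean-field Gaussian approximation and a quadratic log-joint density.

Three remarks support their focus on variances. They model each coordinate of the estimator as normal. They report that working with the logarithm of the scale reduces skewness. They also run Adam (Kingma and Ba, 2015), and regard the choice of optimizer as immaterial.

The gradient for a scale parameter is, however, built from squared normal variables, and it is skewed. Adam is a nonlinear function of past gradients and is known to respond to asymmetric noise (Reddi et al., 2018; Dereich and Jentzen, 2024). The estimator may therefore determine where the optimization ends, and not only how fast it gets there.

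**General Framework.** We keep the family, the quadratic log-joint density and the three estimators of Xu et al. (2019). We study the actual Adam iterates, with momentum and without projection, from an arbitrary initial value. We do not assume that the iterates stay bounded. Adam turns out to set a certain location functional of the gradient to zero, in place of its mean, and we analyze this functional for each estimator.

**Contribution.** Let $k$ be the dimension and put
$$\delta=\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2},$$
which is about $1/1009$ at Adam's default settings. We prove the following.

- With the RP gradient, Adam finds the posterior mean and overshoots every optimal variance. For $\beta_2$ near one the iterates converge. To first order, the relative excess lies between $2\delta/S$ and $3\delta/S$, uniformly over the dimension and the posterior.
- The Rao-Blackwellized score function gradient also converges for $\beta_2$ near one. Its first-order excess lies between $25\delta/S$ and $49\delta/S$.
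- With the score function gradient, all variances diverge in high dimension. The threshold $k\approx S/\delta$ is asymptotically sharp. Below it, the outcome depends on the additive constant in the log-joint density, and the approximation need not contract as data accumulate.
- For equicorrelated precision matrices, convergence fails in dimension of order $S/\delta$ even with exact variance-optimal baselines.

## 2 STOCHASTIC GRADIENT VARIATIONAL INFERENCE

### 2.1 The variational lower bound

Let $h(\theta)=\log p(y,\theta)$ be the log-joint density of the data $y$ and the parameter $\theta\in\mathbb R^k$. Given a family $q(\theta;\lambda)$, VI maximizes the evidence lower bound
$$\mathcal L(\lambda)=\mathbb E_q[h(\theta)]-\mathbb E_q[\log q(\theta;\lambda)].$$
The second term is always differentiated exactly.

### 2.2 Stochastic gradient optimization

Let $\zeta(\lambda;Z)$ be an unbiased estimator of $\nabla\mathcal L(\lambda)$, and let $Z_0,Z_1,\dots$ be independent copies of $Z$. Put $\zeta_t=\zeta(\lambda_t;Z_t)$ and $m_{-1}=v_{-1}=0$. Adam is the coordinatewise recursion
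$$m_t=\beta_1m_{t-1}+(1-\beta_1)\zeta_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\zeta_t^2,\qquad \lambda_{t+1}=\lambda_t+\eta_t\frac{m_t}{\sqrt{v_t}}.$$
We set the small stabilizing constant in the denominator to zero. The usual bias corrections can then be absorbed into $\eta_t$.

**Assumption 1.** *The parameters satisfy $0\le\beta_1\le\beta_2<1$ and $\beta_2>0$. The learning rates $\eta_t>0$ are deterministic, with $\sum_t\eta_t=\infty$ and $\eta_t=O(t^{-\alpha})$ for some $\alpha>1/2$.*

We write $\omega=1-\beta_2$, so that $\omega/2\le\delta\le\omega$.

## 3 FRAMEWORK

### 3.1 Structure of the variational approximation

**Assumption 2.** *The approximation is $q(\theta;\lambda)=\prod_{i=1}^k\mathcal N(\theta_i\mid\mu_i,\sigma_i^2)$, with $\sigma_i=e^{\phi_i}$ and $\lambda=(\mu,\phi)$.*

Thus $\theta=\mu+\sigma\circ z$ with $z\sim\mathcal N(0,I_k)$. The variable $Z$ consists of $S$ independent copies of $z$, and $\langle\cdot\rangle$ denotes the average over these copies.

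### 3.2 Comparing gradient estimators

Let $\mathcal P$ be the class of polynomials of degree at most four in finitely many independent standard normal variables. For $j\ge0$, put $p_j=(1-\beta_1)\beta_1^j$ and $w_j=(1-\beta_2)\beta_2^j$. Then $\sum_jp_jw_j=\delta$.

For a nonzero $X\in\mathcal P$ with independent copies $X_0,X_1,\dots$, define
$$\Psi(X)=\mathbb E\left[\frac{\sum_jp_jX_j}{(\sum_jw_jX_j^2)^{1/2}}\right],$$
and let $\Psi(0)=0$. This is Adam's mean step when its gradients are distributed as $X$. It is the Adam vector field of Dereich and Jentzen (2024). We write $\kappa_3$ for the third cumulant, and call $Y$ symmetric if $Y$ and $-Y$ have the same law.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) For each nonconstant $X\in\mathcal P$, the map $c\mapsto\Psi(X+c)$ increases strictly and continuously from $-1$ to $1$. Hence there is a unique number $T(X)$ with $\Psi(X-T(X))=0$. Put $T(c)=c$ for constants. Then $\Psi(X)$ and $T(X)$ have the same sign, $T(uX+c)=uT(X)+c$ for real $u$ and $c$, and $T$ vanishes on symmetric variables.*

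*(ii) Let $\omega$ be below an absolute constant. For nonconstant $X\in\mathcal P$ and any symmetric $Y\in\mathcal P$, including $Y=0$,*
$$T(X)=\mathbb EX-\frac{\delta\,\kappa_3(X)}{2\operatorname{Var}X}+O\big(\omega^2\operatorname{sd}(X-Y)\big).\tag{1}$$
*For arbitrary $X,Y\in\mathcal P$,*
$$T(X+Y)=T(X)+\mathbb EY+O\big(\omega\operatorname{sd}(Y)\big).\tag{2}$$
*The implied constants are absolute.*

We compare estimators through $T$, which replaces the mean in Adam's equilibrium equations.

### 3.3 Gradient estimators

The RP estimator has coordinates
$$\zeta_{\mu_i}=\langle\partial_ih(\theta)\rangle,\qquad \zeta_{\phi_i}=1+\langle\sigma_iz_i\,\partial_ih(\theta)\rangle .$$
The other estimators have the form
$$\zeta_{\mu_i}=\sigma_i^{-1}\langle z_i\tilde h\rangle,\qquad \zeta_{\phi_i}=1+\langle(z_i^2-1)\tilde h\rangle .$$

- The *score function* estimator takes $\tilde h=h(\theta)$.
- The *Rao-Blackwellized* (RB) estimator takes $\tilde h=h(\theta)-h(\theta)|_{z_i=0}$. This discards the terms that do not involve $z_i$.
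- The *optimal baseline* estimator subtracts from $h(\theta)$ the constant that minimizes the variance of the coordinate at the current $\lambda$. The constant is $\mathbb E[z_i^2h]$ for $\mu_i$ and $\mathbb E[(z_i^2-1)^2h]/2$ for $\phi_i$.

### 3.4 Structure of the log-joint density

**Assumption 3.** *The log-joint density is $h(\theta)=C-\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$, with $H$ positive definite.*

Define
$$a_i=H_{ii}\sigma_i^2,\qquad R_{ij}=\frac{H_{ij}}{\sqrt{H_{ii}H_{jj}}},\qquad r_i^2=\sum_{j\ne i}R_{ij}^2 .$$
The unique maximizer of $\mathcal L$ has $\mu=\theta^*$ and $a_i=1$ for all $i$. Thus $a_i$ is the ratio of the $i$-th variational variance to its optimal value. We write $a_{i,t}$ for its value at iteration $t$.

### 3.5 Results

Assumptions 1–3 hold throughout, and $\lambda_0$ is arbitrary. The constants $\omega_0$ and $L$, and those implied by $O(\cdot)$, depend only on $S$. In Proposition 4 they may also depend on $\rho$. Appendix A contains the proofs.

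**Proposition 2.** *With the RP estimator, the following hold almost surely.*

*(i) We have $\mu_t\to\theta^*$, and for every $i$,*
$$1<\liminf_ta_{i,t}\le\limsup_ta_{i,t}\le K,$$
*where $K$ depends only on $\beta_1,\beta_2$ and $S$.*

*(ii) If $H$ is diagonal, then $a_{i,t}\to1/T(\chi_S^2/S)$ for every $i$.*

*(iii) If $\omega\le\omega_0$, then for every $H$ the iterates converge to a deterministic point. This point does not depend on $\lambda_0$ or on the learning rates, and*
$$\lim_ta_{i,t}=1+\frac\delta S\,\frac{4+3r_i^2}{2+r_i^2}+O(\omega^2).$$

*With the RB estimator and $\omega\le\omega_0$, we again have $\mu_t\to\theta^*$, and (iii) holds with*
$$\lim_ta_{i,t}=1+\frac\delta S\,\frac{926+978r_i^2}{37+20r_i^2}+O(\omega^2).$$

**Proposition 3.** *Suppose that $C\le0$, and put $\gamma=\delta k/S$. With the score function estimator, the following hold almost surely.*

*(i) There is $k_0=k_0(\beta_1,\beta_2,S)$ such that, if $k\ge k_0$, then $\sigma_{i,t}\to\infty$ for every $i$, whatever $H$ is.*

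*(ii) If $\omega\le\omega_0$, the same conclusion holds whenever $\gamma\ge1+L\sqrt\omega$.*

*(iii) Suppose that $\omega\le\omega_0$, $\gamma\le1-L\sqrt\omega$ and $H$ is diagonal. Then the iterates are bounded, $\mu_t\to\theta^*$, and every limit point satisfies*
$$a_i=\frac{1+2\delta|C|/S}{1-\gamma}\left\{1+O\!\left(\frac{\sqrt\omega}{1-\gamma}\right)\right\},\qquad i=1,\dots,k.$$

**Proposition 4.** *Suppose that $R_{ij}=\rho\in(0,1)$ for all $i\ne j$, that $\omega\le\omega_0$, and that $4\rho\delta k/S\ge1+L\sqrt\omega$. With the optimal baseline estimator, the probability that $\lambda_t$ converges is zero.*

### 3.6 Observations on results

The errors above remain although the learning rates vanish. To first order, they depend on the tuning parameters only through $\delta/S$. Propositions 2(i), 2(ii) and 3(i) need no smallness condition on $\omega$, so they apply to default Adam as stated.

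The marginal variance does not predict the size of the error. At the optimum, the RP gradient for $\phi_i$ has variance $(2+r_i^2)/S$, which can be of order $k/S$. Its first-order error never exceeds $3\delta/S$.

The logarithmic parameterization does not affect the equilibria. Replacing $\phi_i$ by $\sigma_i$ multiplies the estimator by a positive deterministic factor. At a fixed approximation, this changes neither its skewness nor $\Psi$.

### 3.7 Insights on the reparameterization trick

Each gradient enters both the numerator and the denominator of Adam's step. Large gradients are therefore discounted, and by (1) the balance point moves away from the longer tail.

In the RP gradient for $\phi_i$, the other coordinates multiply the symmetric variable $z_i$. By (2), symmetric noise of any size can move $T$ by only $O(\omega a_i)$ here. Rao-Blackwellization produces the same structure.

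In the score function gradient, the whole log-joint density multiplies the skewed variable $z_i^2-1$. Informally, if $h$ is close to its mean, the equilibrium condition is
$$a_i\approx1+\frac{2\delta}S|\mathbb E_qh|=1+\frac{2\delta}S|C|+\frac\delta S\sum_ja_j .$$
Inflating the variances increases $|\mathbb E_qh|$, which inflates them further. This feedback has gain $\gamma=\delta k/S$. A baseline removes the mean of $h$ but leaves its skewness, and strong correlations make that skewness large enough to sustain the feedback.

### 3.8 Related work

Xu et al. (2019) supply our setting, and Balles and Hennig (2018) interpret Adam through the signs and variances of gradients. Domke et al. (2023) and Kim et al. (2023) prove convergence guarantees for VI with RP gradients. They use stochastic gradient descent and its projected or proximal versions, where the gradient is not normalized and the effect studied here does not arise.

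It is known that Adam can miss the optimum. Reddi et al. (2018) construct examples, and Zhang et al. (2022) prove convergence to a neighbourhood of stationarity when $\beta_2$ exceeds a problem-dependent threshold. The closest theory is that of Dereich and Jentzen (2024), who identify the vector field $\Psi$ and prove convergence to its attracting zeros. Dereich et al. (2025) relate convergence to the true minimizer to symmetry of the data in a simple quadratic problem. We take this viewpoint from them.

What we add is a global analysis of a problem in which the optimized parameters generate the skewed noise themselves. This yields the sign of the error for all $\beta_1\le\beta_2$, expansions that are uniform in the dimension, and the critical dimension. We know of no earlier results of this kind for VI. The functional $T$ resembles a location estimate with simultaneously estimated scale (Huber, 1964).

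Andersen et al. (2026) observe a persistent error in the standard deviation returned by PyMC's default windowed Adagrad on a univariate normal posterior. The visible gap disappears with more samples or with Adam. Their default optimizer is outside our assumptions, but the observation is consistent with an error of order $\delta/S$.

## 4 EXAMPLES

### 4.1 Bayesian linear regression

Consider $n$ observations with unit noise variance, a design with Gram matrix $nI_k$, and a $\mathcal N(0,I_k)$ prior. Then $H=(n+1)I_k$ and $C\le-\frac n2\log2\pi$. The variational family contains the posterior, whose marginal variances are $1/(n+1)$.

With the RP gradient, the limiting variances are a fixed multiple of $1/(n+1)$. With the score function gradient, $\gamma\le1/2$ and $\omega$ small, Proposition 3(iii) gives
$$\liminf_t\sigma_{i,t}^2\ge\{1-O(\sqrt\omega)\}\,\frac{\delta\log2\pi}S\qquad\text{for every }n.$$
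The fitted approximation therefore does not contract as $n\to\infty$.

### 4.2 Default settings

Take $(\beta_1,\beta_2)=(0.9,0.999)$ and $S=1$ in the same model, with $n=60{,}000$. The leading terms of the formulas are as follows.

| Estimator | Variance relative to the posterior variance |
|---|---|
| RP, any $k$ | $1.002$ |
| RB, any $k$ | $1.025$ |
| Score function, $k$ below about $1000$ | at least $110$ |
| Score function, $k$ above about $1000$ | diverges |

These figures indicate scale only. We have not computed $\omega_0$ or the constants in the remainders.

## 5 CONCLUSION AND FUTURE RESEARCH

Under Adam, unbiased estimators of the same gradient lead to different variational approximations. The RP trick keeps the error bounded in every dimension, because the noise contributed by the other coordinates is symmetric. The score function method lacks this protection and has a critical dimension.

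Our results concern Gaussian posteriors and a zero stabilizing constant. Proposition 3(iii) locates the limit points without proving that there is only one, and Proposition 4 proves non-convergence rather than divergence. Sharpening these two statements, making $\omega_0$ explicit, and treating non-Gaussian posteriors and full covariance matrices are natural next steps.

## A PROOFS

We write $\|X\|=(\mathbb EX^2)^{1/2}$ and use two published facts. For $X\in\mathcal P$ with $\|X\|=1$:

- $(\mathbb E|X|^q)^{1/q}\le(q-1)^2$ for $q\ge2$ (hypercontractivity; Janson, 1997).
- $\mathbb P(|X|\le x)\le K_0x^{1/4}$ for $x>0$, with $K_0$ absolute (Carbery and Wright, 2001).

Neither bound depends on the number of variables. The second implies that $\mathbb E|X|^{-1/8}$ is bounded by an absolute constant.

Unless stated otherwise, the positive constants $c$ and $K$ depend only on $\beta_1,\beta_2$ and $S$, and may change between occurrences. Statements involving $O(\cdot)$ assume that $\omega$ is small, and their constants do not depend on $\beta_1$ or $\beta_2$.

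### A.1 Proof of Proposition 1

For a sequence $x$, put $|x|_w^2=\sum_jw_jx_j^2$ and $F(x)=\sum_jp_jx_j/|x|_w$, with $F(0)=0$. Since $\beta_1^2<\beta_2$, the number $B=(\sum_jp_j^2/w_j)^{1/2}$ is finite. In the Hilbert space with norm $|\cdot|_w$, $F(x)$ is the inner product of $x/|x|_w$ with a fixed vector of norm $B$. Hence $|F|\le B$, and
$$|F(x+y)-F(x)|\le2B\frac{|y|_w}{|x|_w},\qquad |F(x+y)-F(x)-F'(x)y|\le K\frac{|y|_w^2}{|x|_w^2}.\tag{A1}$$
The second bound follows from Taylor's theorem when $|y|_w\le|x|_w/2$, and from the first bound otherwise.

**Lemma 1.** *Let $X,Y\in\mathcal P$ with $\|X\|=1$. Let $(X_j,Y_j)$ be independent copies of $(X,Y)$, and put $v=\sum_jw_jX_j^2$.*

*(a) We have $\mathbb Ev^{-4}\le K$ and $|\Psi(X+Y)-\Psi(X)|\le K\|Y\|$. On each finite-dimensional subspace of $\mathcal P$, $\Psi$ is continuously differentiable away from zero, with*
$$\Psi'(X)Y=\mathbb E\Big[v^{-1/2}\sum_jp_jY_j-v^{-3/2}\sum_{j,l}p_jw_lX_jX_lY_l\Big].\tag{A2}$$

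*(b) Let $V$ be $v$ with at most two terms deleted. Then $\mathbb EV^{-4}=O(1)$, and $\mathbb EV^{-r}=1+O(\omega)$ for $r=\frac12,\frac32$.*

*Proof.* Suppose that the weights $u_j\in[0,1/64]$ sum to one. The arithmetic–geometric mean inequality and Jensen's inequality give
$$\mathbb E\Big(\sum_ju_jX_j^2\Big)^{-4}\le\prod_j\mathbb E|X|^{-8u_j}\le\big(\mathbb E|X|^{-1/8}\big)^{64}.$$
For (a), apply this with equal weights to $v\ge w_{63}\sum_{j<64}X_j^2$. The other claims in (a) follow by taking expectations in (A1). In particular, the locally uniform quadratic remainder makes the derivative continuous.

For (b), apply the same bound with the normalized weights of $V$. We also have $\mathbb EV=1+O(\omega)$ and $\mathbb E(V-1)^4=O(\omega^2)$. Now take expectations in
$$V^{-r}=1-r(V-1)+O\big((V-1)^2(1+V^{-r})\big).\qquad\square$$

*Proof of Proposition 1(i).* Let $X$ be nonconstant. Put $m=\sum_jp_jX_j$ and $\bar m=\sum_jw_jX_j$. By Jensen's inequality, $m^2\le\sum_jp_jX_j^2$ and $\bar m^2<v$ almost surely. Since $m\bar m\le(m^2+\bar m^2)/2$, (A2) gives
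$$\Psi'(X)1>\tfrac12\mathbb Ev^{-1/2}-\tfrac12\sum_jp_je_j=\tfrac12\sum_j(w_j-p_j)e_j,\qquad e_j=\mathbb E[X_j^2v^{-3/2}].$$

The sequence $e_j$ is nondecreasing. To see this, take $j<l$ and let $v'$ be $v$ with $X_j$ and $X_l$ exchanged. Then $v'-v=(w_j-w_l)(X_l^2-X_j^2)$, so
$$2(e_l-e_j)=\mathbb E\big[(X_l^2-X_j^2)(v^{-3/2}-v'^{-3/2})\big]\ge0.$$
Moreover, $\sum_{j\ge n}p_j=\beta_1^n\le\beta_2^n=\sum_{j\ge n}w_j$. Summation by parts gives $\sum_j(w_j-p_j)e_j\ge0$, so $\Psi'(X)1>0$.

The functional $\Psi$ is odd, continuous away from zero and invariant under positive scaling, and $\Psi(1)=1$. The remaining claims follow. $\square$

*Proof of Proposition 1(ii).* Let $\|X\|=1$, let $Y$ be symmetric, and put $e=\operatorname{sd}(X-Y)$. We may assume that $e\le\operatorname{sd}X$, since otherwise $Y=0$ gives a stronger bound. Then $\|Y\|\le2$, and
$$\kappa_3(X)=\mathbb E(X-\mathbb EX)^3-\mathbb EY^3=O(e).$$

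Let $V_j=v-w_jX_j^2$, which is independent of $(X_j,Y_j)$. Write
$$x(V_j+w_jx^2)^{-1/2}=xV_j^{-1/2}-\tfrac12w_jx^3V_j^{-3/2}+Q_j(x).$$
The remainder $Q_j$ is odd and satisfies $|Q_j'(x)|\le2w_j^2x^4V_j^{-5/2}$. Therefore
$$\mathbb EQ_j(X_j)=\mathbb E[Q_j(X_j)-Q_j(Y_j)]=O(\omega^2\|X-Y\|).$$
We have $\|X-Y\|\le|\mathbb EX|+e$ and $\mathbb EX^3=\kappa_3(X)+O(|\mathbb EX|)$. Summing with weights $p_j$ and using Lemma 1(b) gives
$$\Psi(X)=\mathbb EX-\tfrac12\delta\kappa_3(X)+O\big(\omega|\mathbb EX|+\omega^2e\big).\tag{A3}$$

To prove (1), use equivariance to arrange that $T(X)=0$ and $\|X\|=1$. Then (A3) gives first $\mathbb EX=O(\omega e)$, and then $\mathbb EX=\frac12\delta\kappa_3(X)+O(\omega^2e)$. Since $\operatorname{Var}X=1-O(\omega^2)$, (1) follows.

For (2), keep this normalization and let $Y$ be arbitrary. In (A2), replace $v$ by $V_j$ in the first sum. In the terms with $j\ne l$, replace it by $v-w_jX_j^2-w_lX_l^2$. By Lemma 1(b), the total error is $O(\omega\|Y\|)$. The terms with $j=l$ contribute $O(\omega\|Y\|)$. Those with $j\ne l$ now contain the factor $\mathbb EX=O(\omega)$. Hence
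$$\Psi'(X)Y=\mathbb EY+O(\omega\|Y\|).$$

Now take any $X$ and any nonzero centred $Y$. Implicit differentiation shows that $\frac d{du}T(X+uY)=O(\omega\|Y\|)$ whenever $X+uY$ is nonconstant. There is at most one exceptional $u$, and $T$ is continuous there by (1). Integration over $[0,1]$ proves (2) for centred $Y$, and equivariance gives the general case. $\square$

Comparing (1) with (A3), both with $Y=0$, also yields
$$\Psi(X)=\{1+O(\omega)\}\frac{T(X)}{\|X\|}+O(\omega^2).\tag{A4}$$
Here we used that, when $\|X\|=1$, we have $\kappa_3(X)(1/\operatorname{Var}X-1)=O(|\mathbb EX|)$ and $\mathbb EX=T(X)+O(\omega)$.

### A.2 Two sign lemmas

These lemmas do not require $\omega$ to be small.

**Lemma 2.** *Let $W,Y\in\mathcal P$, where $W=1$ or $W\sim\chi_S^2/S$. Suppose that $(W,Y)$ and $(W,-Y)$ have the same law. If $a\ge0$ and $aW+Y\ne0$, then $\Psi(aW+Y)\ge ca/\|aW+Y\|$.*

*Proof.* Normalize so that $\|aW+Y\|^2=a^2\|W\|^2+\|Y\|^2=1$. Let $\psi_j(x)=x(V_j+w_jx^2)^{-1/2}$, with $V_j$ as above and independent of $(W,Y)$. This function is odd and increasing, and its derivative decreases in $|x|$. Hence
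$$\Psi(aW+Y)=\tfrac12\sum_jp_j\mathbb E[\psi_j(Y+aW)-\psi_j(Y-aW)]\ge p_0a\,\mathbb E\big[W\psi_0'(|Y|+aW)\big].$$
The variable $V_0$ has the law of $\beta_2v$. By Lemma 1(a) and Markov's inequality, for large $K$ the event
$$\{W\ge1/K,\ \ |Y|+aW\le K,\ \ 1/K\le V_0\le K\}$$
has probability at least $1/2$. The integrand is bounded below by a positive constant on this event. $\square$

The next proof uses a steepest descent contour, a familiar tool for gamma convolutions (Bondesson, 1992).

**Lemma 3.** *Let $Y=\sum_j\nu_j(\xi_j^2-1)$ be a finite sum, with independent standard normal $\xi_j$. Suppose that $\sum_j\{\nu_jy-\arctan(\nu_jy)\}>0$ for all $y>0$. Then $\mathbb E[Ye^{-tY^2}]<0$ for every $t>0$, and $\Psi(Y)<0$.*

*Proof.* Let $f$ be the density of $Y$ plus an independent $\mathcal N(0,1/(2t))$ variable. Then $\mathbb E[Ye^{-tY^2}]$ is a positive multiple of $f'(0)$. The cumulant generating function of $f$ is
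$$G(u)=\frac{u^2}{4t}-\sum_j\Big\{\tfrac12\log(1-2\nu_ju)+\nu_ju\Big\}.$$
It is analytic near zero and in the upper half-plane. Fourier inversion gives
$$f'(0)=-\frac1\pi\operatorname{Im}\int_0^{\mathrm i\infty}ue^{G(u)}\,du.$$

For $u=x+\mathrm iy$ with $y>0$,
$$\operatorname{Im}G'(u)=\frac y{2t}+\sum_j\frac{2\nu_j^2y}{|1-2\nu_ju|^2}\ge\frac y{2t}.$$
By hypothesis, $\operatorname{Im}G(\mathrm iy)<0$. Its absolute value is at most a constant times $\min(y,y^3)$. Thus $\operatorname{Im}G(x+\mathrm iy)=0$ has a unique solution $x=x(y)$. This solution is smooth, positive and at most a constant times $\min(1,y^2)$.

Along the curve $x(y)+\mathrm iy$, the function $G$ is real and
$$\frac{dG}{dy}=-\{1+x'(y)^2\}\operatorname{Im}G'<0.$$
The integrand has Gaussian decay in vertical strips, so we may move the contour to this curve. Since $\operatorname{Im}(u\,du)=d(xy)$, integration by parts gives
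$$f'(0)=-\frac1\pi\int e^G\,d(xy)=\frac1\pi\int xy\,d(e^G)<0.$$

Finally, every nonzero $Y\in\mathcal P$ satisfies
$$\Psi(Y)=\frac1{\sqrt\pi}\sum_jp_j\int_0^\infty t^{-1/2}\,\mathbb E[e^{-tV_j}]\,\mathbb E[Ye^{-tw_jY^2}]\,dt,\tag{A5}$$
where $V_j=\sum_{l\ne j}w_lY_l^2$. In the present case this is negative. $\square$

### A.3 From the mean step to the iterates

Translate so that $\theta^*=0$. Put $A=\operatorname{diag}(\sigma)H\operatorname{diag}(\sigma)$ and $b=\sigma\circ H\mu$. Then $A_{ii}=a_i$ and
$$h(\theta)=h(\mu)-b^\top z-\tfrac12z^\top Az.$$
Every coordinate of every estimator is a nonzero element of $\mathcal P$, so the iteration is almost surely well defined.

The next two lemmas follow the averaging method of stochastic approximation (Kushner and Yin, 2003). We need versions that do not presuppose boundedness.

**Lemma 4.** *Let $\zeta$ be one coordinate of an estimator, with corresponding $m_t$ and $v_t$. Consider the series*
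$$\sum_t\eta_t\big\{m_t/\sqrt{v_t}-\Psi(\zeta(\lambda_t;\cdot))\big\}.$$
*For the RP, RB and score function estimators, it converges almost surely if the coordinate is $\phi_i$. If the coordinate is $\mu_i$, it converges almost surely on $\{\inf_t\phi_{i,t}>-\infty\}$. For the optimal baseline estimator, it converges almost surely on $\{\sup_t|\lambda_t|<\infty\}$.*

*Proof.* In this proof, constants may depend on all deterministic data. We first show that
$$\|\zeta(\lambda')-\zeta(\lambda)\|\le Kde^{Kd}\|\zeta(\lambda)\|,\qquad d=|\lambda'-\lambda|,\tag{A6}$$
for all $\lambda'$ and all $\lambda$ in a set $\mathcal K$. In the three cases, $\mathcal K$ is the whole space, any half-space $\{\phi_i\ge-M\}$, and any compact set.

For the first three estimators, $\zeta$ is a combination of fixed linearly independent polynomials. Its norm is therefore equivalent to the norm of its coefficient vector:

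| | $\phi_i$ | $\mu_i$ |
|---|---|---|
| RP, RB | $(1,b_i,A_{i\cdot})$ | $\sigma_i^{-1}(b_i,A_{i\cdot})$ |
| Score function | $(1,h(\mu),b,A)$ | $\sigma_i^{-1}(h(\mu),b,A)$ |

Changing $\phi$ by $d$ multiplies each coefficient by a factor between $e^{-Kd}$ and $e^{Kd}$. Changing $\mu$ by $d$ moves $b_j$ by at most $Kd(1+a_j)$, and moves $h(\mu)$ by at most $Kd(1+d)(1+|h(\mu)|)$. On the half-space we also have $1\le Ka_i$. This proves (A6) in the first two cases. In the third, the coefficients are smooth with derivatives of at most exponential growth, and $\|\zeta\|$ is bounded below on $\mathcal K$.

We may assume that $\alpha<1$. For large $n$ and $2^n\le t<2^{n+1}$, put
$$\ell=n^2,\qquad \nu=\|\zeta(\lambda_{t-\ell})\|,\qquad I_t=\mathbf 1\{\lambda_{t-\ell}\in\mathcal K\}.$$
We have $m_t/\sqrt{v_t}=F(x)$, where $x_j=\zeta(\lambda_{t-j};Z_{t-j})$ for $j\le t$ and $x_j=0$ otherwise. Define $y_j=\zeta(\lambda_{t-\ell};Z_{t-j})$ for $j\le\ell$. For $j>\ell$, use the same formula with fresh independent copies of $Z$. Given the past before time $t-\ell$, the $y_j$ are independent and identically distributed.

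In our fixed finite-dimensional space of polynomials, $|P(Z)|\le K\|P\|(1+|Z|^4)$. Also $|\lambda_{u+1}-\lambda_u|\le K\eta_u$. Thus, when $I_t=1$, (A6) gives
$$|x_j-y_j|\le K\nu\ell t^{-\alpha}(1+|Z_{t-j}|^4)\quad(j\le\ell),\qquad |x_j|\le K\nu e^{Kj^{1-\alpha}}(1+|Z_{t-j}|^4)\quad(\ell<j\le t).$$
The weights $w_j$ decay geometrically, so $\mathbb E[I_t|x-y|_w^2/\nu^2]\le K\ell^2t^{-2\alpha}$. By (A1), Lemma 1(a) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[I_t|F(x)-F(y)|\big]\le K\ell t^{-\alpha},\qquad I_t\big|\Psi(\zeta(\lambda_t))-\Psi(\zeta(\lambda_{t-\ell}))\big|\le K\ell t^{-\alpha}.$$
Both bounds are summable after multiplication by $\eta_t$.

It remains to sum $\eta_tI_t\{F(y)-\Psi(\zeta(\lambda_{t-\ell}))\}$. Within the $n$-th dyadic block, these terms are martingale differences along each residue class modulo $\ell+1$, and they are bounded by $2B\eta_t$. By Doob's inequality, the largest absolute partial sum in the block has expectation at most $Kn^22^{n(1/2-\alpha)}$. This is summable in $n$. Taking a countable union over the sets $\mathcal K$ completes the proof. $\square$

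**Lemma 5.** *Let $x_{t+1}=x_t+\eta_tf_t+e_t$, where $f_t$ is bounded and $\sum_te_t$ converges. Let $V=\max_lV_l$ be a maximum of finitely many affine functions.*

*(a) Let $\epsilon>0$, $c\ge0$ and $M\in[-\infty,\infty)$. Suppose that, for all large $t$ with $V(x_t)\ge M$, we have $\nabla V_l\cdot f_t\le-c$ whenever $V_l(x_t)\ge V(x_t)-\epsilon$. Then $\sup_tV(x_t)<\infty$. If $c>0$, then $\limsup_tV(x_t)\le M$.*

*(b) Let $x_t$ be bounded, let $M$ be finite, and let $f_t=f(x_t)$ with $f$ continuous. Suppose that $\nabla V_l\cdot f(x)<0$ whenever $x$ is a limit point with $V_l(x)=V(x)\ge M$. Then $\limsup_tV(x_t)<M$.*

*Proof.* Put $\tilde x_t=x_t+\sum_{u\ge t}e_u$. Then $\tilde x_t-x_t\to0$ and $\tilde x_{t+1}=\tilde x_t+\eta_tf_t$.

For large $t$, an index attaining the maximum at $\tilde x_{t+1}$ is within $\epsilon$ of the maximum at $x_t$. So if $V(x_t)\ge M$, then $V(\tilde x_{t+1})\le V(\tilde x_t)-c\eta_t$. Otherwise, $V(\tilde x_{t+1})\le M+o(1)$. Since $\sum_t\eta_t=\infty$, (a) follows.

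In (b), compactness shows that the hypothesis of (a) holds for some $\epsilon>0$, with $c=\epsilon$ and with $M-\epsilon$ in place of $M$. $\square$

### A.4 Proof of Proposition 2

Fix $i$ and put
$$\chi=\langle z_i^2\rangle,\qquad g=b_i+\sum_{j\ne i}A_{ij}z_j,\qquad s_i^2=\operatorname{Var}g=a_i\sum_{j\ne i}R_{ij}^2a_j.$$
Then $\zeta_{\phi_i}=1-X$, where
$$X^{\rm RP}=a_i\chi+\langle z_ig\rangle,\qquad X^{\rm RB}=a_i\big\langle\tfrac12(z_i^4-z_i^2)\big\rangle+\big\langle(z_i^3-z_i)g\big\rangle.\tag{A7}$$
Call the second summand $Y$ in either case. Reversing the sign of $z_i$ in all $S$ copies negates $Y$ and preserves the first summand.

*Step 1: the log-scales are bounded.* For RP, Lemmas 1(a) and 2 give
$$\frac{c-Ka_i}{\|1-Y\|}\le\Psi(1-X)\le\frac{K-ca_i}{\|X\|}.\tag{A8}$$
The lower bound compares $1-X$ with $1-Y$, and the upper bound compares it with $-X$. For RB and small $\omega$, (2) gives $T(X)=a_i\{1+O(\omega)\}$.

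In both cases, the mean step for $\phi_i$ is positive for small $a_i$ and negative for large $a_i$. The thresholds do not depend on the other parameters. Lemmas 4 and 5(a), with $V=\pm\phi_i$, show that $\phi_t$ is almost surely bounded.

*Step 2: the means converge.* We have $\sigma_i\zeta_{\mu_i}=-b_iW+Y'$, where $W=1$ for RP and $W=\chi$ for RB. The remainder $Y'$ is odd in $Z$. Lemma 2 and Step 1 give
$$(H\mu)_i\,\Psi(\zeta_{\mu_i})\le-c'\frac{(H\mu)_i^2}{1+|(H\mu)_i|}$$
along the trajectory, for some random $c'>0$.

Let $U(\mu)=\frac12\mu^\top H\mu$. By Lemma 4, we can define $\tilde\mu_t$ as in the proof of Lemma 5. Then
$$U(\tilde\mu_{t+1})\le U(\tilde\mu_t)-c'\eta_t\sum_i\frac{(H\mu_t)_i^2}{1+|(H\mu_t)_i|}+o(\eta_t).$$
For any $\epsilon>0$ and large $t$, $U(\tilde\mu_t)$ therefore decreases by at least a fixed multiple of $\eta_t$ whenever it exceeds $\epsilon$. The increments of $\tilde\mu_t$ tend to zero, so $\mu_t\to0$.

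*Step 3: parts (i) and (ii).* At any limit point, $b=0$. The law of $X$ then depends only on $(a_i,s_i)$, and we write $T(X)=\tau(a_i,s_i)$. The function $\tau$ is positively homogeneous of degree one.

For RP, $X$ is an average of $S$ independent quadratic forms with eigenvalues $\frac12\{a_i\pm(a_i^2+s_i^2)^{1/2}\}$. The positive eigenvalue is larger in absolute value, and $x-\arctan x$ is odd and strictly increasing. Lemma 3 therefore applies to $X-a_i$, and gives
$$\tau(a_i,s_i)<a_i.$$
The mean step for $\phi_i$ has the sign of $1-\tau(a_i,s_i)$. It is thus strictly positive at every limit point with $a_i\le1$. Lemma 5(b) gives $\liminf_ta_{i,t}>1$. The upper bound in (i) follows in the same way from (A8).

If $H$ is diagonal, then $\tau(a_i,0)=a_iT(\chi)$ with $T(\chi)>0$. Lemma 5(b) gives (ii).

*Step 4: convergence for small $\omega$.* For both estimators, (2) shows that $\tau$ is continuous and strictly increasing in its first argument. It also gives $\tau(1,s)=1+O(\omega)$, uniformly in $s$. Hence the map
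$$a\mapsto\big(1/\tau(1,s_i/a_i)\big)_{i=1}^k$$
sends $[\frac12,2]^k$ continuously into itself. By Brouwer's theorem it has a fixed point $a^*$, which satisfies $\tau(a_i^*,s_i^*)=1$ for all $i$. Let $\phi^*$ be the corresponding log-scales, and put $V(\phi)=\max_i|\phi_i-\phi_i^*|$.

Suppose that $\phi_i-\phi_i^*=V(\phi)=d>0$. Then $a_i=e^{2d}a_i^*$, and $e^{-2d}\le a_j/a_j^*\le e^{2d}$ for every $j$. It follows that $s_i=us_i^*$ for some $u\in[1,e^{2d}]$. Therefore
$$\tau(a_i,s_i)=u\,\tau(a_i/u,s_i^*)>\tau(a_i^*,s_i^*)=1.$$
The inequality holds because $u\ge1$ and $a_i/u\ge a_i^*$, and at least one of these is strict.

If instead $\phi_i-\phi_i^*=-V(\phi)=-d<0$, the same argument with $u\in[e^{-2d},1]$ gives $\tau(a_i,s_i)<1$. Lemma 5(b) now applies for every $M>0$, so $\phi_t\to\phi^*$.

*Step 5: the expansion.* At $b=0$, normal moments give:

| | $\mathbb EX$ | $S\operatorname{Var}X$ | $S^2\kappa_3(X)$ |
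|---|---|---|---|
| RP | $a_i$ | $2a_i^2+s_i^2$ | $8a_i^3+6a_is_i^2$ |
| RB | $a_i$ | $\frac{37}2a_i^2+10s_i^2$ | $926a_i^3+978a_is_i^2$ |

For the second row, put $P=(z_i^4-z_i^2)/2$ and $Q=z_i^3-z_i$. The required moments are $\mathbb EP=1$, $\mathbb EP^2=39/2$, $\mathbb EP^3=1965/2$, $\mathbb EQ^2=10$ and $\mathbb E[PQ^2]=336$.

Apply (1) to the equation $\tau(a_i^*,s_i^*)=1$, using the symmetric summand $Y$ of (A7). The remainder is $O(\omega^2)$ whatever $s_i^*$ is. Finally, $a_j^*=1+O(\omega)$ for all $j$, so $(s_i^*/a_i^*)^2=r_i^2\{1+O(\omega)\}$. Substitution gives both formulas. $\square$

### A.5 Proof of Proposition 3

Fix $i$, and let $N=-h(\theta)|_{z_i=0}$. Since $C\le0$, $N$ is a nonnegative constant plus a sum of squares of affine functions of $z$. Consequently $N\ge0$ and $\mathbb EN^2\le3D^2$, where
$$D=\mathbb EN=|C|+U(\mu)+\tfrac12\sum_{j\ne i}a_j .$$
We have $-h(\theta)=N+z_ig+\frac12a_iz_i^2$, so
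$$\zeta_{\phi_i}=1-Y-X^{\rm RB},\qquad Y=\langle(z_i^2-1)N\rangle.$$
The inequality $(H\theta)_i^2\le H_{ii}\theta^\top H\theta$ gives $g^2\le2a_iN$. Hence $\|X^{\rm RB}\|$ is at most an absolute constant times $a_i+\sqrt{a_iD}$.

*Part (i).* Let $k\ge2$, so that $D>0$. We claim that $\Psi(Y)\le-c$.

By scaling, we may assume that $D=1$. Condition on the $S$ copies of $N$. By Lemma 3, the conditional expectation of $Ye^{-tw_jY^2}$ is nonpositive. By continuity and compactness, it is at most $-c$ when $j=0$, $t\in[1,2]$ and all the copies lie in $[\frac12,24]$. The Paley–Zygmund and Markov inequalities give
$$\mathbb P(\tfrac12\le N\le24)\ge\tfrac1{12}-\tfrac1{24}.$$
Also, $\mathbb Ee^{-tV_0}\ge e^{-t\|Y\|^2}\ge e^{-12}$ for $t\le2$. The claim now follows from (A5).

Return to general $D$, and suppose that $a_i\le2\min_ja_j$. Then $D\ge(k-1)a_i/4$, while $\|Y\|\ge D\sqrt{2/S}$. Proposition 1(i) and Lemma 1(a) give
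$$\Psi(\zeta_{\phi_i})\ge-\Psi(Y+X^{\rm RB})\ge c-K/\sqrt k.$$
For $k\ge k_0$ this is at least $c/2$. Apply Lemmas 4 and 5(a) with $V=\max_i(-\phi_i)$ and $M=-\infty$. We obtain $\min_i\phi_{i,t}\to\infty$.

*Part (ii).* Let $D_3=\mathbb EN^3/\mathbb EN^2$, with $D_3=0$ if $N=0$. Since $N\ge0$, we have $D_3\ge D$. Also $\operatorname{Var}Y=2\mathbb EN^2/S$ and $\kappa_3(Y)=8\mathbb EN^3/S^2$.

Apply (1) to $Y$, and then (2) to the perturbation $X^{\rm RB}$. Using $\omega\sqrt{a_iD}\le\sqrt\omega(a_i+\omega D)$, we get
$$T(\zeta_{\phi_i})=1-a_i+\frac{2\delta}SD_3+O\big(\sqrt\omega\,(a_i+\omega D)\big).\tag{A9}$$

Suppose that $a_i\le(1+\sqrt\omega)\min_ja_j$, and put $J=2\delta D/S$. Then $J\ge(\gamma-\omega)\min_ja_j$. Choose $L$ large, and then $\omega_0$ small enough that $L\sqrt{\omega_0}\le1$. The condition $\gamma\ge1+L\sqrt\omega$ implies
$$a_i\le\{1-\tfrac12(L-2)\sqrt\omega\}J.$$
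By (A9), $T(\zeta_{\phi_i})\ge1+\sqrt\omega J$.

Since $\|\zeta_{\phi_i}\|=O(1+D)$, the ratio $T(\zeta_{\phi_i})/\|\zeta_{\phi_i}\|$ is at least $\omega^{3/2}$ times a positive constant depending only on $S$. By (A4), $\Psi(\zeta_{\phi_i})$ is bounded below by a positive constant when $\omega_0$ is small enough. We conclude as in part (i).

*Part (iii).* By (A9) and $D_3\ge D$, the mean step for $\phi_i$ is positive whenever $a_i\le1/2$. Lemmas 4 and 5(a) show that $\phi_t$ is bounded below.

Since $H$ is diagonal, $g=b_i$, and
$$\sigma_i\zeta_{\mu_i}=-b_i\chi-\big\langle z_i(N+\tfrac12a_iz_i^2)\big\rangle.$$
By Lemma 2, the mean step for $\mu_i$ has the sign of $-\mu_i$. Lemmas 4 and 5(a) show that $\mu_t$ is bounded.

Put $\bar a=\max_ja_j$. The second and third cumulants of $N$ satisfy
$$\kappa_2=\sum_{j\ne i}\big(\tfrac12a_j^2+a_jH_{jj}\mu_j^2\big)\le2\bar aD,\qquad \kappa_3=\sum_{j\ne i}\big(a_j^3+3a_j^2H_{jj}\mu_j^2\big)\le3\bar a\kappa_2.$$
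Hence $D_3-D=(2D\kappa_2+\kappa_3)/(D^2+\kappa_2)\le7\bar a$ when $D>0$, and $D_3=D$ otherwise. With $\Gamma=1+2\delta\{|C|+U(\mu)\}/S$ and $\gamma\le1$, (A9) becomes
$$T(\zeta_{\phi_i})=\Gamma-a_i+\frac\gamma k\sum_ja_j+O\big(\sqrt\omega\,(\bar a+\Gamma)\big).\tag{A10}$$

If $a_i\ge(1-\sqrt\omega)\bar a$, the right side is at most
$$\{1+O(\sqrt\omega)\}\Gamma-\{1-\gamma-O(\sqrt\omega)\}\bar a.\tag{A11}$$
Along the trajectory $\Gamma$ is bounded. For large $L$, (A11) is therefore negative once $\bar a$ is large. Lemma 5(a) with $V=\max_i\phi_i$ shows that the iterates are bounded. Lemma 5(b) with $V=|\mu_i|$ then gives $\mu_t\to0$.

Let $a^\circ=(1+2\delta|C|/S)/(1-\gamma)$. At every limit point, $\Gamma=(1-\gamma)a^\circ$. By (A11) and Lemma 5(b), every limit point satisfies
$$\bar a\le a^\circ\{1+O(\sqrt\omega/(1-\gamma))\}\le2a^\circ.$$
If $a_i$ is the smallest coordinate of a limit point, (A10) then gives
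$$T(\zeta_{\phi_i})\ge(1-\gamma)(a^\circ-a_i)-O(\sqrt\omega\,a^\circ).$$
Lemma 5(b) with $V=\max_i(-\phi_i)$ gives the matching lower bound. $\square$

### A.6 Proof of Proposition 4

By Lemma 4 and $\sum_t\eta_t=\infty$, a limit of $\lambda_t$ must almost surely satisfy $T(\zeta_{\mu_i})=T(\zeta_{\phi_i})=0$ for all $i$. We show that no such point exists.

Suppose that one does, and put $\Lambda=\sum_ja_j$. Then $s_i^2\le a_i\Lambda$, and the Frobenius norm of $A$ is at most $\Lambda$.

The optimal baselines are $\mathbb E_qh-ua_i$, with $u=1$ for $\mu_i$ and $u=2$ for $\phi_i$. With $N$ as in Section A.5 and $N_0=N-\mathbb EN$, we have
$$-\tilde h=N_0+z_ig+\tfrac12a_i(z_i^2-1)-ua_i.$$

The variable $-\sigma_i\zeta_{\mu_i}$ is $\langle z_i^2g\rangle$ plus a symmetric variable. By (2), $b_i=O(\omega(|b_i|+s_i))$, and so $b_i=O(\omega s_i)$. It follows that
$$|b|=O(\omega\Lambda),\qquad \|g\|=O(\sqrt{a_i\Lambda}),\qquad \|N_0\|=O(\Lambda).$$

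Applying (1) and (2) to the equation for $\phi_i$, as in (A9), gives
$$a_i=1+\frac{2\delta}S\,\frac{\mathbb EN_0^3}{\mathbb EN_0^2}+O\big(\omega\sqrt{a_i\Lambda}+\omega^2\Lambda\big).\tag{A12}$$
By hypercontractivity the ratio of moments is $O(\Lambda)$, so $a_i=1+O(\omega\Lambda)$. Averaging over $i$ gives $1=\Lambda/k+O(\omega\Lambda)$. The hypothesis on $k$ implies $1/k=O(\omega)$. Hence $1=O(\omega\Lambda)$, and therefore $\max_ia_i=O(\omega\Lambda)$.

Let $\xi=\Lambda^{-1/2}\sum_j\sqrt{a_j}\,z_j$, which is standard normal. Then
$$\mathbb E_qh-h(\theta)=\tfrac12\rho\Lambda(\xi^2-1)+\tfrac12(1-\rho)\sum_ja_j(z_j^2-1)+b^\top z.$$
The last two terms have norm $O(\sqrt\omega\Lambda)$. So does the difference between the left side and $N_0$. Hypercontractivity now gives
$$\frac{\mathbb EN_0^3}{\mathbb EN_0^2}=2\rho\Lambda\{1+O(\sqrt\omega)\}.$$
Substituting in (A12) and summing over $i$, we obtain
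$$\Lambda=k+\frac{4\rho\delta k}S\,\Lambda\,\{1+O(\sqrt\omega)\}.$$
For large $L$ and small $\omega_0$, the right side exceeds $\Lambda$. This is a contradiction. $\square$
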